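\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Undecidability\\ for Horn Elementary Multimodal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Michaliszyn. Given at least two
accessibility relations, any number of which are required to be transitive,
there is a universal Horn sentence over whose frames local and global modal
satisfiability are undecidable, both for arbitrary and for finite models.
Besides transitivity, our sentence has two clauses. The only external results
we use are the undecidability of the domino problem and of its periodic variant.
\end{abstract}

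\section{Introduction}

A multimodal formula describes a set of worlds linked by several accessibility
relations. Conditions on these relations can often be written as a first-order
sentence, and the logic of the frames satisfying such a sentence is called
\emph{elementary}. Reflexivity, symmetry and transitivity are all universal Horn
conditions, so it is natural to ask whether every universal Horn condition
gives a decidable logic.

With one relation the answer is yes~\cite{MOK15}. Arbitrary universal sentences
may give undecidable unimodal logics~\cite{HS11}, already with three
variables~\cite{KMO11}, but those that imply transitivity do not~\cite{MO13}.
With two relations the answer is no, as Michaliszyn, Otop and Kiero\'nski
showed~\cite{MOK15}. Michaliszyn~\cite{M18} extended this negative result to the
case in which some or all of the relations must be transitive. A recent
overview can be found in the introduction of~\cite{M26}.

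\smallskip
\noindent{\bf Main results.}
We give a simpler proof of the full theorem of~\cite{M18}, stated below as
Theorem~\ref{t:main}. The idea is to represent a grid step in direction
$i\in\{1,2\}$ by a path with edges $R_1,R_i,R_2$, in this order. There is a frame
with three worlds per grid point, and with both relations transitive, in which
these two compositions are exactly the horizontal and the vertical successor.
One Horn clause then closes all squares of the grid, and the modal formula
needs no variables other than the tiles. A single cycle of three implications
handles all four satisfiability problems.

The general methods are known. From~\cite{M18} we take the plan of reducing
from dominoes, of keeping the chains of each relation short, and of recognising
worlds by paths of length two. A world that sees all others is the \emph{spy
point} of hybrid logic~\cite{BS95}; such worlds serve to pass from global to
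local satisfiability in~\cite{HS11,M18}. Commutation conditions are the usual
source of grids in products of modal logics~\cite{GKWZ03}. Simulating
modalities by compound ones is also classical~\cite{KW99}, and a domino encoding
of this kind with three worlds per cell is used for a different problem
in~\cite{GT26}. Our contribution is the particular choice of paths, frame and
clauses. Section~\ref{s:discussion} compares it with the construction
of~\cite{M18}.

\section{Preliminaries}

A \emph{frame} is a nonempty set of worlds with binary relations
$R_1,\dots,R_r$. A \emph{structure} is a frame in which every world is labelled
with the set of propositional variables true there. Modal formulas are built
from variables by Boolean connectives and operators
$\Diamond_1,\dots,\Diamond_r$. The formula $\Diamond_i\varphi$ holds at $x$ if
$\varphi$ holds at some $y$ with $xR_iy$, and $\square_i$ stands for
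$\neg\Diamond_i\neg$.

Let $\Phi$ be a first-order sentence over $R_1,\dots,R_r$. A modal formula is
\emph{(locally) satisfiable over $\Phi$} if it holds at some world of a
structure whose frame satisfies $\Phi$. It is \emph{globally satisfiable over
$\Phi$} if it holds at every world of some such structure. Requiring the
structure to be finite gives \emph{finite satisfiability} and \emph{finite
global satisfiability}.

For a word $\sigma=i_1\dots i_\ell$ over $\{1,2\}$, we write $xR_\sigma y$ if
there is a path $x=x_0\,R_{i_1}\,x_1\cdots R_{i_\ell}\,x_\ell=y$. Worlds on a
path may repeat. Accordingly, $\Diamond_\sigma$ denotes
$\Diamond_{i_1}\cdots\Diamond_{i_\ell}$, and $\square_\sigma$ denotes
$\square_{i_1}\cdots\square_{i_\ell}$.

A \emph{universal Horn sentence} is the universal closure of a conjunction of
clauses, each with at most one positive literal. We do not use equality. We
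write clauses as implications and allow $xR_\sigma y$ among the premises. This
is only an abbreviation: the inner worlds of the path become fresh universally
quantified variables, and the result is a Horn clause.

A \emph{domino system} $\D=(T,C_1,C_2)$ consists of a finite nonempty set $T$ of
tiles and two relations $C_1,C_2\subseteq T^2$. Let $G$ be either $\N^2$ or a
\emph{torus} $(\Z/k\Z)^2$ with $k\ge1$, and put $e_1=(1,0)$ and $e_2=(0,1)$. A
\emph{tiling} of $G$ is a map $\tau\colon G\to T$ such that
$(\tau(g),\tau(g+e_i))\in C_i$ for all $g\in G$ and $i\in\{1,2\}$.

\begin{theorem}[Berger~\cite{B66}; Gurevich and Koryakov~\cite{GK72}]
\label{t:domino}
It is undecidable whether a given domino system tiles $\N^2$. It is also
undecidable whether a given domino system tiles some torus.
\end{theorem}

These results are often stated for tilings and doubly periodic tilings of
$\Z^2$. The formulations agree: by K\"onig's lemma a system tiles $\N^2$ if and
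only if it tiles $\Z^2$, and the doubly periodic tilings of $\Z^2$ are the
unfoldings of tilings of tori.

\section{Undecidability of elementary multimodal logics}

As in~\cite{M18}, $\mathit{UHF}(n;m)$ denotes the set of universal Horn
sentences over $R_1,\dots,R_{n+m}$ that imply the transitivity of each of
$R_{n+1},\dots,R_{n+m}$.

\begin{theorem}\label{t:main}
Let $n,m\ge0$ and $n+m\ge2$. There is a sentence $\Phi\in\mathit{UHF}(n;m)$ over
which each of the following problems is undecidable: satisfiability, global
satisfiability, finite satisfiability and finite global satisfiability.
\end{theorem}

\begin{proof}
Let $\Phi$ consist of the transitivity clauses for $R_{n+1},\dots,R_{n+m}$ and
the two universally quantified clauses
\begin{align}
xR_{112}\,y\;\wedge\;xR_{122}\,x'\;\wedge\;yR_{122}\,y'\;\wedge\;x'R_{11}\,u
  &\;\Rightarrow\; uR_2\,y', \label{e:grid}\\
xR_{222}\,y &\;\Rightarrow\; xR_2\,z. \label{e:spy}
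\end{align}
Then $\Phi\in\mathit{UHF}(n;m)$. If $R_{112}$ is read as ``right'' and $R_{122}$
as ``up'', clause~\eqref{e:grid} supplies the last edge of the top side of a
square.

Given a domino system $\D=(T,C_1,C_2)$, we treat its tiles as propositional
variables, write $\theta=\bigvee_{t\in T}t$, and put
\begin{align*}
\varphi_\D&\;=\;(\theta\vee\Diamond_2\theta)
 \;\wedge\bigwedge_{i\in\{1,2\}}(\theta\Rightarrow\Diamond_{1i2}\,\theta)
 \;\wedge\bigwedge_{\substack{i\in\{1,2\}\\(t,t')\in T^2\setminus C_i}}
        (t\Rightarrow\square_{1i2}\,\neg t'),\\
\psi_\D&\;=\;\Diamond_{222}\top\wedge\square_2\,\varphi_\D.
\end{align*}
We show that the following are equivalent:
\begin{enumerate}
\item[(a)] $\D$ tiles $\N^2$;
\item[(b)] $\psi_\D$ is satisfiable over $\Phi$;
\item[(c)] $\varphi_\D$ is globally satisfiable over $\Phi$.
\end{enumerate}
At the same time we show that they remain equivalent when (a) refers to some
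torus and (b) and (c) refer to finite structures. Both formulas are computable
from $\D$, so Theorem~\ref{t:domino} then gives all four claims.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  world/.style={draw,rounded corners,inner sep=4pt}]
\node[world] (a)  at (0,0)     {$a_g$};
\node[world] (b)  at (2.2,1.2) {$b_g$};
\node[world] (c1) at (4.4,0)   {$c_{g+e_1}$};
\node[world] (a1) at (7,0)     {$a_{g+e_1}$};
\node[world] (c2) at (2.2,2.8) {$c_{g+e_2}$};
\node[world] (a2) at (0,2.8)   {$a_{g+e_2}$};
\draw[thick,->] (a) -- (b);
\draw[thick,->] (b) -- (c1);
\draw[thick,->] (a) -- (c1);
\draw[dashed,->] (b) -- (c2);
\draw[dashed,->] (c2) -- (a2);
\draw[dashed,->] (b) -- (a2);
\draw[dashed,->] (c1) -- (a1);
\end{tikzpicture}
\caption{The two grid steps from $a_g$. Solid arrows are $R_1$ and dashed arrows
are $R_2$. The world $s$ is omitted.}\label{f:cell}
\end{figure}

\medskip\noindent{\bf (a)$\Rightarrow$(b).}
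Let $\tau$ be a tiling of $G$, where $G$ is $\N^2$ or a torus. Take a world $s$
and three worlds $a_g,b_g,c_g$ for each $g\in G$. The resulting set $W$ is
finite if $G$ is a torus. Define (see Figure~\ref{f:cell})
\begin{align*}
R_1&=\{(a_g,b_g),\ (b_g,c_{g+e_1}),\ (a_g,c_{g+e_1}) : g\in G\},\\
R_2&=\{(b_g,c_{g+e_2}),\ (c_g,a_g),\ (b_g,a_{g+e_2}) : g\in G\}
      \;\cup\;(\{s\}\times W),
\end{align*}
and let any further relations be empty. Apart from $R_2$-paths starting at $s$,
the only two-edge paths within a single relation are
\begin{equation}\label{e:paths}
a_g\;R_1\;b_g\;R_1\;c_{g+e_1}
\qquad\text{and}\qquad
b_g\;R_2\;c_{g+e_2}\;R_2\;a_{g+e_2}.
\end{equation}
Both have their shortcut edges, and $s$ is $R_2$-related to every world, so all
relations are transitive. No $a_g$ has an $R_2$-successor, so only $s$ starts an
$R_{222}$-path, and \eqref{e:spy} holds.

No $R_1$-edge touches $s$, the only $R_2$-successor of $c_g$ is $a_g$, and the
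only $R_1$-predecessor of $b_g$ is $a_g$. Hence \eqref{e:paths} gives
\begin{equation}\label{e:steps}
R_{1i2}=\{(a_g,a_{g+e_i}) : g\in G\}\qquad\text{for } i\in\{1,2\}.
\end{equation}
The premises of \eqref{e:grid} therefore force $x=a_g$, $x'=a_{g+e_2}$,
$y'=a_{g+e_1+e_2}$ and $u=c_{g+e_2+e_1}$ for some $g$, and then $uR_2y'$. Thus
the frame satisfies $\Phi$.

Label each $a_g$ with $\{\tau(g)\}$ and all other worlds with $\emptyset$. Every
world either is some $a_g$ or has some $a_g$ as an $R_2$-successor, so
$\theta\vee\Diamond_2\theta$ holds everywhere. So do the other conjuncts of
$\varphi_\D$, by \eqref{e:steps} and because $\tau$ is a tiling. Since $sR_2s$,
the formula $\psi_\D$ holds at $s$.

\medskip\noindent{\bf (b)$\Rightarrow$(c).}
By \eqref{e:spy}, a world satisfying $\psi_\D$ is $R_2$-related to every world.
So $\varphi_\D$ holds globally in the same structure.

\medskip\noindent{\bf (c)$\Rightarrow$(a).}
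Take a structure over $\Phi$ in which $\varphi_\D$ holds globally, and let $X$ be
the set of worlds satisfying $\theta$. The first part of $\varphi_\D$ shows that
$X$ is nonempty. The second lets us choose maps $h,v\colon X\to X$ such that
$xR_{112}\,h(x)$ and $xR_{122}\,v(x)$ for all $x\in X$. We claim that, for
$x,y\in X$,
\begin{equation}\label{e:lift}
xR_{112}\,y\quad\text{implies}\quad v(x)\,R_{112}\,v(y).
\end{equation}
Indeed, $v(x)$ has an $R_{112}$-successor, so it has an $R_{11}$-successor $u$.
Clause \eqref{e:grid} with $x'=v(x)$ and $y'=v(y)$ gives $uR_2\,v(y)$, as needed.

Fix $x_0\in X$ and put $w_{p,q}=v^q(h^p(x_0))$ for $p,q\in\N$. Then
$w_{p,q}\,R_{122}\,w_{p,q+1}$ by the choice of $v$. Also
$w_{p,q}\,R_{112}\,w_{p+1,q}$, by the choice of $h$ and $q$ applications of
\eqref{e:lift}. For each $x\in X$ choose a tile $t(x)$ true at $x$. By the third
part of $\varphi_\D$, the map $\tau(p,q)=t(w_{p,q})$ is a tiling of $\N^2$.

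If the structure is finite, let $k=|X|!$. Iterating a map $X\to X$ leads, within
$k$ steps, into a cycle whose length divides $k$. Hence $h^{2k}=h^k$ and
$v^{2k}=v^k$, and so $w_{2k,q}=w_{k,q}$ and $w_{p,2k}=w_{p,k}$ for all $p,q$. The
restriction of $\tau$ to $k\le p,q<2k$, with coordinates read modulo $k$, is
therefore a tiling of $(\Z/k\Z)^2$.
\end{proof}

\section{Discussion and conclusions}\label{s:discussion}

The proof above is simpler than that of~\cite{M18} in three respects.

\emph{The grid.} The frame of~\cite{M18} has four worlds per cell and two kinds
of cells, arranged as on a chessboard, with one grid clause for each kind. Ours
has three worlds per cell, one kind of cell and one grid clause. Its
verification comes down to the two paths in~\eqref{e:paths}.

\emph{The encoding of dominoes.} In~\cite{M18} a grid point reaches its right
and its upper neighbour by the same relation. The modal formula must therefore
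tell the directions apart, and the worlds of the intended model carry
coordinates modulo three. That formula and its correctness are left to the
methods of earlier work. Here the directions are given by~\eqref{e:steps}, so no
coordinates are needed, and the whole encoding appears above. We never have to
show that successors are unique or that two worlds carry the same tile.

\emph{The local problems.} In~\cite{M18} the initial world sees only worlds
that have a predecessor, and the model must be pruned. Moreover, its edges can
occur in the premises of the grid clauses, so their effect on the grid has to be
examined. Our world $s$ sees everything. It cannot take part in an instance of
the premises of~\eqref{e:grid}, since it has no $R_1$-successor and no other
world has an edge to it. Thus one structure serves for the local and the global
problem.

The price is a longer grid clause. Written out, \eqref{e:grid} has twelve
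variables, against six in each grid clause of~\cite{M18}. The theorem places no
bound on the number of variables, and we have not tried to minimise it.

Finally, the implications (b)$\Rightarrow$(c)$\Rightarrow$(a) do not use
transitivity. Hence all four problems are undecidable over every class of
frames that satisfies \eqref{e:grid} and \eqref{e:spy} and contains the frames
built in the step (a)$\Rightarrow$(b).

\end{document}
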